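# A pointwise proof of the error recursion for sequential Monte-Carlo L₂-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm SALT of Gobet and Surana approximates a square integrable function on a bounded orthonormal system, correcting the current approximation at each step with a fresh independent sample. We give a one-paragraph proof of their error propagation theorem, with the same constant and no additional assumption. At a fixed point, and given the past, the error is an average of i.i.d. real random variables. Their mean and variance give the two terms of the bound, so that no orthogonal expansion of the error is needed. The argument proves a pointwise inequality, of which the theorem is the integral. We deduce the same recursion for every $L_p$-norm of the pointwise mean squared error, $1\le p\le\infty$.

*Keywords:* Sequential approximation, Monte-Carlo methods, Bias and variance, Projection kernel

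*MSC:* 65C05, 65D15, 41A25

## 1. Introduction

### 1.1. The problem

Let $Y$ be a random variable in $\mathbb R^d$ with law $\mu$, and let $f:\mathbb R^d\to\mathbb R$ be measurable with $\mathbb E(f^2(Y))<+\infty$. As in [2], we consider measurable real functions $(\phi_k)_{k\ge0}$ such that

**(H1)** $\mathbb E(\phi_k(Y)\phi_l(Y))=\delta_{k,l}$ for all $k,l\ge0$;

**(H2)** $|\phi_k(Y)|\le c_k$ a.s., with a finite constant $c_k$ for each $k\ge 0$.

Truncating the expansion of $f$ at order $K$ leaves the residual

$$r_K(x):=f(x)-\sum_{k=0}^{K}\mathbb E\big(f(Y)\phi_k(Y)\big)\,\phi_k(x).\tag{1.1}$$

At its $n$-th step, SALT (Sequential Approximation in L-Two) uses $M_n$ new copies of $Y$ to produce an approximation $f_n$ of order $K_n$, where $(K_n)_{n\ge1}$ is non-decreasing. The main theorem of Gobet and Surana [2, Theorem 2.1] states that its quadratic error $\mathcal E_n$ satisfies

$$\mathcal E_n\le\mathbb E\big(r_{K_n}^2(Y)\big)+\frac1{M_n}\Big[\sum_{k=0}^{K_n}c_k^2\Big]\mathcal E_{n-1},\qquad n\ge1.\tag{1.2}$$

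Our purpose is to prove (1.2) directly from the values $f_n(x)$, without analysing the coefficients of $f_n$.

### 1.2. Literature background

SALT develops the iterated control variates of Maire [6]. Wasilkowski and Woźniakowski [11] studied an iteration of the same kind with importance sampling, and Krieg [4] refined it by letting the sample size vary with the step. The counterpart of (1.2) in that setting is [7, Theorem 22.14] or [4, Lemma 1]; see [5, Section 7.4] for a recent account of the method. The proof in [4] carries over to SALT and is the shortest earlier one that we know. Like the proof in [2], it expands the error on the orthonormal system and treats the estimated and the omitted coefficients separately. Gruhlke, Nouy and Trunschke [3] obtain related one-step bounds by viewing the correction as a stochastic gradient step.

The device that we use is borrowed from nonparametric statistics. There it is classical to write an orthogonal series estimator as a kernel estimator (see for instance [10]), and to compute an integrated risk from the pointwise bias and variance [9, Section 1.2]. A bias-variance computation for a single Monte-Carlo step with a convolution kernel also appears in [8, Section 4.2]. Our contribution is to apply this device to the sequential scheme, where it makes the expansion of the error unnecessary and gives the pointwise recursion (2.5). We are not aware of an earlier statement of that recursion.

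### 1.3. Organization of the paper

Section 2 recalls the algorithm, proves (1.2) and compares the argument with the earlier ones. Section 3 gives two examples. The Appendix concerns only the $L_p$ extension and plays no role in the proof of (1.2).

*Extra notations.*

- For $n\ge1$ we set
$$\Phi_n(x,y):=\sum_{k=0}^{K_n}\phi_k(x)\phi_k(y),\qquad \Lambda_n:=\sum_{k=0}^{K_n}c_k^2.$$
- The norm of $L_p(\mu)$ is written $\|\cdot\|_p$ and may take the value $+\infty$.

## 2. Pointwise analysis of SALT

### 2.1. Heuristics

The average $\bar Z$ of $M$ independent copies of a square integrable real random variable $Z$ satisfies

$$\mathbb E(\bar Z^2)=(\mathbb E Z)^2+\frac{\mathbb V\mathrm{ar}(Z)}{M}.\tag{2.3}$$

The right-hand side of (1.2) has the same shape. This suggests applying (2.3) to the whole error $f(x)-f_n(x)$, so that the truncation term comes out as the squared mean and needs no separate argument.

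### 2.2. Detailed algorithm

Fix deterministic integers $0\le K_1\le K_2\le\cdots$ and $M_n\ge1$. Let $(Y^{n,m}:n\ge1,\ 1\le m\le M_n)$ be independent copies of $Y$, also independent of $Y$. Starting from $f_0=0$, step $n$ of SALT sets

$$f_n:=f_{n-1}+\sum_{k=0}^{K_n}\beta_k^n\phi_k,\qquad \beta_k^n:=\frac1{M_n}\sum_{m=1}^{M_n}(f-f_{n-1})(Y^{n,m})\,\phi_k(Y^{n,m}).$$

Thus $f_n$ is a linear combination of $\phi_0,\dots,\phi_{K_n}$, and the definition reads

$$f_n(x)=f_{n-1}(x)+\frac1{M_n}\sum_{m=1}^{M_n}(f-f_{n-1})(Y^{n,m})\,\Phi_n(x,Y^{n,m}).\tag{2.4}$$

The pointwise and global quadratic errors are

$$e_n(x):=\mathbb E\big([f(x)-f_n(x)]^2\big),\qquad \mathcal E_n:=\mathbb E\big([f(Y)-f_n(Y)]^2\big)=\int e_n\,d\mu .$$

### 2.3. Convergence results

Here is the complete proof of (1.2). Integrals are exchanged only for non-negative integrands.

Fix $n\ge1$ and $x\in\mathbb R^d$. Condition on the samples of the steps before $n$, so that $g:=f-f_{n-1}$ is a given function in $L_2(\mu)$. By (2.4), $f(x)-f_n(x)$ is the average of $M_n$ independent copies of

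$$Z:=g(x)-g(Y)\,\Phi_n(x,Y).$$

The mean of $Z$ is the expression (1.1) at order $K_n$, with $g$ in place of $f$. It equals $r_{K_n}(x)$, because $f_{n-1}$ is a combination of $\phi_0,\dots,\phi_{K_n}$ and so has zero residual by **(H1)**. The variance of $Z$ is at most $\int\Phi_n^2(x,y)g^2(y)\,\mu(dy)$, which is finite by **(H2)**. Applying (2.3) and removing the conditioning, we get

$$e_n(x)\le r_{K_n}^2(x)+\frac1{M_n}\int\Phi_n^2(x,y)\,e_{n-1}(y)\,\mu(dy).\tag{2.5}$$

Integrating in $x$ gives (1.2), since by **(H1)** and **(H2)**

$$\int\Phi_n^2(x,y)\,\mu(dx)=\sum_{k=0}^{K_n}\phi_k^2(y)\le\Lambda_n\qquad\text{for $\mu$-a.e. }y.\qquad\square\tag{2.6}$$

We have proved

**Theorem 2.1 (Pointwise and global error propagation).** *Assume **(H1)**, **(H2)** and $f\in L_2(\mu)$, and let $(f_n)_n$ be as in Section 2.2. For every $n\ge1$, inequality (2.5) holds at every $x\in\mathbb R^d$, and*

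$$\mathcal E_n\le\mathbb E\big(r_{K_n}^2(Y)\big)+\frac1{M_n}\Big[\sum_{k=0}^{K_n}c_k^2\Big]\mathcal E_{n-1}.$$

The standing assumption of [2] that $f$ is the sum of its expansion has not been used. It is needed only to conclude that the error tends to zero.

**Corollary 2.1 (Convergence, as in [2]).** *In the setting of Theorem 2.1, suppose that $\Lambda_n/M_n\le\rho<1$ for all $n\ge 1$. Then*

$$\mathcal E_n\le\sum_{i=0}^{n-1}\rho^{i}\,\|r_{K_{n-i}}\|_2^2+\rho^n\|f\|_2^2 .$$

*In particular $\mathcal E_n\to0$ if $\|r_{K_n}\|_2\to0$, and $\mathcal E_n\le\rho^n\|f\|_2^2$ if all the residuals $r_{K_n}$ vanish.*

*Proof.* Iterate the theorem from $\mathcal E_0=\|f\|_2^2$. If $\|r_{K_n}\|_2\to0$, this sequence is bounded, and the sum tends to zero by dominated convergence in $i$. $\square$

The pointwise inequality also controls how the error is distributed in space. The next statement, proved in the Appendix, reduces to (1.2) for $p=1$.

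**Corollary 2.2 (Error propagation in $L_p$).** *In the setting of Theorem 2.1, for $1\le p\le\infty$ and $n\ge1$,*

$$\|e_n\|_p\le\|r_{K_n}\|_{2p}^2+\frac{\Lambda_n}{M_n}\,\|e_{n-1}\|_p .$$

*All these quantities are finite if $f\in L_{2p}(\mu)$.*

For $p=\infty$ this bounds the essential supremum of the mean squared error. We make no claim about the mean of the supremum.

### 2.4. Comparison with the earlier proofs

The earlier arguments proceed as follows.

i) In [2], a lemma gives the conditional mean of each coefficient and bounds its conditional variance, using an orthogonal decomposition of the error at step $n-1$. The conditional variances are converted into unconditional ones. These are inserted into a second orthogonal decomposition, at step $n$.

ii) In [4], the error is expanded by Parseval's identity and the series is split in two. The omitted coefficients are identified with those of $f$. The estimated ones are identified with Monte-Carlo errors, bounded and summed, and the two parts are recombined.

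iii) In [3, Theorem 4.1], the loss is expanded along the correction. The linear and quadratic terms are then controlled by two moment bounds, expressed through the orthogonal splitting of the gradient.

These proofs are already elementary, and they share with ours the formula for the variance of an average. What we remove is the orthogonal decomposition of the error, around which they are organized. They use both the unbiasedness of the correction and the orthogonality of $r_{K_n}$ to the approximation space. The second fact is redundant, since unbiasedness alone separates the two terms through (2.3). Consequently we need no preliminary lemma, no series and no distinction between two ranges of indices. The only norm computed from **(H1)** is that of the explicit finite sum in (2.6), which involves neither $f$ nor the samples.

That this orthogonality is not used implicitly can be checked by running the proof in a setting where it fails.

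**Proposition 2.1 (Biorthogonal systems).** *Let $f\in L_2(\mu)$. Instead of **(H1)** and **(H2)**, assume that $\phi_k\in L_2(\mu)$ and that there are bounded measurable functions $\psi_k$ with $\mathbb E(\phi_k(Y)\psi_l(Y))=\delta_{k,l}$. Redefine*

$$\Phi_n(x,y):=\sum_{k=0}^{K_n}\phi_k(x)\psi_k(y),\qquad r_K:=f-\sum_{k=0}^K\mathbb E\big(f(Y)\psi_k(Y)\big)\phi_k,$$

*and let $\Lambda_n$ be the essential supremum in $y$ of $\int\Phi_n^2(x,y)\,\mu(dx)$. With $K_n$, $M_n$ and the samples as in Section 2.2, the iterates (2.4) started from $f_0=0$ satisfy (2.5) and*

$$\mathcal E_n\le\|r_{K_n}\|_2^2+\frac{\Lambda_n}{M_n}\,\mathcal E_{n-1}.$$

*Proof.* The variable $Z$ is square integrable because the $\psi_k$ are bounded. The function $f_{n-1}$ has zero residual at order $K_n$ by biorthogonality. The integral in (2.6) is at most $\Lambda_n$ by definition. Nothing else about the system was used in Section 2.3. $\square$

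For instance, start from a bounded orthonormal system $(\chi_k)_k$. Take $\phi_k=\psi_k=\chi_k$, except that $\phi_0=\chi_0+\chi_1$ and $\psi_1=\chi_1-\chi_0$. These families are biorthogonal. For $f=\chi_1$, the residual $r_0=\chi_1$ is not orthogonal to $\phi_0$.

## 3. Examples

We return to **(H1)** and **(H2)**.

### 3.1. Walsh functions

Let $Y$ be uniform on $(0,1)$ and let $(\phi_k)_k$ be the Walsh system, so that $\phi_k^2=1$ a.e. and we may take $c_k=1$. Choose $f=\phi_{K_1+1}$ and $n=1$. Then $g(Y)\Phi_1(x,Y)$ is centered, so (2.5) is an equality. The same is true of (2.6). Hence

$$\mathcal E_1=1+\frac{K_1+1}{M_1},$$

which is the right-hand side of (1.2). The bound of Theorem 2.1 is therefore attained.

### 3.2. Chebyshev polynomials

Let $Y$ have density $1/(\pi\sqrt{1-x^2})$ on $(-1,1)$. Take $\phi_0=1$, $\phi_k(x)=\sqrt2\cos(k\arccos x)$ for $k\ge1$, and $c_k=\sqrt2$. Following the exponentially growing strategies of [2, 4], set $K_n=2^n-1$. Suppose that for some $A,s>0$

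$$\|f\|_\infty\le A,\qquad\|r_{K_n}\|_\infty\le A\,2^{-sn}\quad(n\ge1).$$

This holds for some $A$ when the Chebyshev coefficients of $f$ are $O(k^{-s-1})$.

Choose $M_n=b\,2^n$ with $b:=\lceil2^{2s+2}\rceil$, so that $\Lambda_n/M_n\le2^{-2s-1}$. Corollary 2.2 gives

$$\|e_n\|_\infty\le A^22^{-2sn}+2^{-2s-1}\|e_{n-1}\|_\infty .$$

Since $\|e_0\|_\infty\le A^2$, induction yields $\|e_n\|_\infty\le2A^22^{-2sn}$. The total number of simulations $\mathcal M_n:=M_1+\dots+M_n$ is at most $b\,2^{n+1}$. Therefore, for $n\ge1$ and $\mu$-a.e. $x$,

$$\mathbb E\big([f(x)-f_n(x)]^2\big)\le2A^2(2b)^{2s}\,\mathcal M_n^{-2s}.$$

One could also pass from (1.2) to a pointwise bound through the inequality $\|h\|_\infty^2\le\Lambda_n\|h\|_2^2$, valid on the approximation space. This would lose the factor $\Lambda_n$, which is of order $\mathcal M_n$.

## Appendix A. Proof of Corollary 2.2

We use the classical Schur test (see [1, Theorem 6.18]) and include its proof. For measurable $u\ge0$, put $Tu(x):=\int\Phi_n^2(x,y)u(y)\,\mu(dy)$. By (2.6) and the symmetry of $\Phi_n$,

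$$T1\le\Lambda_n\quad\mu\text{-a.e.},\qquad\int Tu\,d\mu\le\Lambda_n\int u\,d\mu .$$

The first inequality gives $\|Tu\|_\infty\le\Lambda_n\|u\|_\infty$. For $p<\infty$ it gives, together with Hölder's inequality, $(Tu)^p\le\Lambda_n^{p-1}\,T(u^p)$ a.e. Integrating with the second inequality, we obtain $\|Tu\|_p\le\Lambda_n\|u\|_p$.

Now (2.5) reads $e_n\le r_{K_n}^2+M_n^{-1}Te_{n-1}$, and Minkowski's inequality yields the stated bound. If $f\in L_{2p}(\mu)$, then $\|e_0\|_p=\|f\|_{2p}^2$ is finite and each $r_{K_n}$ belongs to $L_{2p}(\mu)$ by **(H2)**. Finiteness of $\|e_n\|_p$ follows by induction. $\square$

## References

[1] G.B. Folland, Real Analysis: Modern Techniques and Their Applications, 2nd ed., Wiley, New York, 1999.

[2] E. Gobet, K. Surana, A new sequential algorithm for L₂-approximation and application to Monte-Carlo integration, preprint (2014).

[3] R. Gruhlke, A. Nouy, P. Trunschke, Optimal sampling for stochastic and natural gradient descent, arXiv:2402.03113 (2024).

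[4] D. Krieg, Optimal Monte Carlo methods for L²-approximation, Constr. Approx. 49 (2019) 385–403. Numbering as in arXiv:1705.04567.

[5] D. Krieg, M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066 (2026).

[6] S. Maire, Reducing variance using iterated control variates, J. Stat. Comput. Simul. 73 (2003) 1–29.

[7] E. Novak, H. Woźniakowski, Tractability of Multivariate Problems, Volume III: Standard Information for Operators, European Mathematical Society, Zürich, 2012.

[8] Z. Sun, Weight-adapted ANOVA kernels for high-dimensional periodic approximation, arXiv:2610.19409 (2026).

[9] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[10] A.J. Viollaz, Nonparametric estimation of probability density functions based on orthogonal expansions, Rev. Mat. Univ. Complut. Madrid 2, no. 1 (1989).

[11] G.W. Wasilkowski, H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, Math. Comp. 76 (2007) 965–988.
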